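\documentclass[journal,10pt,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\MD}{\mathcal{M}_{\mathcal{D}}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\cc}{\bar{\chi}(\mathcal{G}_d)}

\begin{document}
\title{An Elementary Proof of the Group PAC Bound for Multi-Agent
Pessimistic Model-Based Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pessimistic Model-Based Reinforcement Learning (MBRL) lets Connected
Autonomous Vehicles (CAVs) learn from shared data with limited coverage. For
their algorithm \texttt{MA-PMBRL}, Wen, Li, Xu and Zhao state a group Probably
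Approximately Correct (PAC) bound, which they derive from likelihood
concentration, simulation lemmas, policy gradient analysis and clique covers.
We prove this bound, with the same constants, from a geometric series and the
fact that a probability measure has mass one. The proof applies to every
dataset and every sequence of policies. It is short because the stated bound
always exceeds $2IR_{\max}/(1-\gamma)$, the largest possible performance gap
of $I$ agents. We also show that this smaller bound is sharp under the
hypotheses of the theorem. Finally, as a separate result for finite model
classes, we give a short proof of a bound that retains the clique cover rate
and can tend to zero.
\end{abstract}

\section{Introduction}
\IEEEPARstart{V}{ehicles} that exchange observations can fit a model of their
environment from more data than each collects alone. Where those data are
sparse, pessimistic MBRL guards against model error by evaluating a policy in
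the least favorable model consistent with them \cite{uehara}. Wen, Li, Xu and
Zhao \cite{wen} combine the two ideas in \texttt{MA-PMBRL}. Their main result
\cite[Theorem~1]{wen} bounds the total suboptimality of $I$ agents by the sum
of a statistical term, an approximation term and an optimization
term.\footnote{All statements about this work refer to the March 2025
preprint. A journal version has appeared \cite{wenjournal}, whose full text
was not available to us.}

The derivation in \cite{wen} splits the gap of each agent into three parts,
and then splits one of them into three more. Its estimates call on a maximum
likelihood guarantee, performance difference and simulation lemmas, a change
of measure, Hoeffding's inequality and the smoothness of log-linear policies.
A clique cover argument then sums over the agents. However, one step bounds
the difference between an action-value function and its linear approximation
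by the sum of their sizes. This leaves a summand $IR_{\max}/(1-\gamma)$ in the
result, multiplied by a factor of at least $2\sqrt2$.

In this paper, we observe that this summand alone implies the theorem. With
the notation of Table~\ref{tb:notation}, the contributions are the following.
\begin{itemize}
\item We prove \cite[Theorem~1]{wen} as stated, with probability one in place
of $1-\delta$ (Theorem~\ref{th:main}). The whole proof consists of
Eqs.~\eqref{eq:range}--\eqref{eq:chain} and invokes no outside result.
\item We show that the hypotheses of that theorem allow gaps arbitrarily close
to $2IR_{\max}/(1-\gamma)$, and that deleting the summand makes the theorem
false (Proposition~\ref{pr:sharp}).
\item For finite model classes, we replace the approximation term by the
actual approximation error (Theorem~\ref{th:refined}). This supplement
combines known techniques and plays no part in the proof of
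Theorem~\ref{th:main}.
\end{itemize}

\begin{table}[h]
\centering
\caption{Main Notation.}
\label{tb:notation}
\begin{tabular}{cl}
\toprule
Notation & Description\\
\midrule
$I,\ k,\ H$ & Number of agents, episode index, episode length\\
$\gamma,\ R_{\max},\ V_{\max}$ & Discount factor, reward bound,
  $R_{\max}/(1-\gamma)$\\
$T,\ \M,\ \MD$ & True model, model class, constraint set\\
$C_{\pi^*},\ \kappa$ & Concentrability coefficient,
  $\|d_T^{\pi^*}/\mu_0\|_\infty$\\
$\eta,\ c_3$ & Actor step size, $W\varphi_{\max}$\\
$\cc$ & Largest clique cover number over the episodes\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim}
recalls the setting and the algorithm. Section~\ref{sec:main} proves the main
theorem. Section~\ref{sec:further} gives the two supplementary results, and
Section~\ref{sec:conclusion} concludes.

\section{Related Works}
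\label{sec:related}
\subsection{Multi-Agent Learning over Communication Graphs}
Lidard, Madhushani and Leonard \cite{lidard} bound the group regret of
decentralized reinforcement learning by means of the clique cover number of
the communication graph, and \cite{wen} takes its clique argument from them.
Cesa-Bianchi, Cesari and Monteleoni \cite{cesa} obtain related bounds for
cooperative online learning in terms of the independence number. Our count of
samples in Lemma~\ref{lem:count} uses a weak form of the classical Caro--Wei
inequality.

\subsection{Pessimistic Policy Optimization}
Uehara and Sun \cite{uehara} introduce the constrained max-min formulation and
the concentrability coefficient used here. Zanette, Wainwright and Brunskill
\cite{zanette} and Xie et al.\ \cite{xie} pair a pessimistic critic with an
exponential weights actor. Agarwal et al.\ \cite{agarwal} analyze log-linear
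actors through an approximation error measured on the states of the
comparator, and Li, Zhang and Jiang \cite{li} study parametric actors with a
pessimistic critic.

The argument of \cite{wen} adapts an earlier single-agent analysis (Ref.~[22]
there). A bound with the same three-term shape holds for the model-based
algorithm \texttt{MoMA} of Hong et al.\ \cite{moma}. That bound keeps an
approximation error which can be small, so the observation of
Section~\ref{sec:main} does not apply to it. We know of no earlier proof of
\cite[Theorem~1]{wen} other than that of its authors.

\section{Preliminaries and System Model}
\label{sec:prelim}
\subsection{Preliminaries}
There are $I$ agents in parallel Markov decision processes with state space
$\mathcal S$, finite action set $\A$, initial distribution $\mu_0$ and
discount factor $\gamma\in[0,1)$. A model $T'$ specifies the law
$T'(\cdot\mid s,a)$ of the next state and the reward, and $T$ is the true
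model. As in \cite[Section~3.1.1]{wen}, rewards lie in
$[-R_{\max},R_{\max}]$, where $R_{\max}>0$. The value of a policy $\pi$ is
\[
V_{T',\pi}=\E_{T',\pi,\,s_0\sim\mu_0}\Big[\sum_{h\ge0}\gamma^h r_h\Big],
\]
and we put $V_{\max}=R_{\max}/(1-\gamma)$. Starting from a given state or
state-action pair defines $V_{T',\pi}(s)$ and $Q_{T',\pi}(s,a)$. A superscript
$(i)$ indicates the agent.

Let $\pi^*$ be an optimal policy for $T$. Its occupancy measure is the
probability measure
\[
d^*=d_T^{\pi^*}=(1-\gamma)\sum_{h\ge0}\gamma^h\,
\mathrm{Law}_{T,\pi^*}(s_h,a_h).
\]
We use the same symbol for its state marginal and write
$\kappa=\|d_T^{\pi^*}/\mu_0\|_\infty$. Thus $d^*(E)\le\kappa\mu_0(E)$ for
every measurable set $E$ of states.

Given a dataset $\mathcal D$, let $\tilde T_{\rm MLE}$ maximize the likelihood
over a class $\M$. Write $\TV(T',T'')$ for the total variation distance
between $T'(\cdot\mid s,a)$ and $T''(\cdot\mid s,a)$, viewed as a function of
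$(s,a)$. With $\E_{\mathcal D}$ denoting the empirical mean, the constraint
set of radius $\xi$ is
\[
\MD=\big\{T'\in\M:\ \E_{\mathcal D}[\TV(\tilde T_{\rm MLE},T')^2]\le\xi\big\}.
\]

\begin{definition}[Concentrability coefficient \cite{uehara}]
\label{def:C}
For a sampling distribution $\rho$, $C_{\pi^*}$ is the least $C\ge0$ such that
$\E_{d^*}[\TV(T',T)^2]\le C\,\E_\rho[\TV(T',T)^2]$ for every $T'$ in the
constraint set of any agent.
\end{definition}

\subsection{System Model and the \texttt{MA-PMBRL} Algorithm}
In episode $l$, each agent collects $H$ transitions and sends them to its
neighbors in the graph $\mathcal G_{d,l}$, which joins agents at distance at
most $d$. The clique cover number of a graph is the least number of cliques
covering its vertices, and $\cc$ is its maximum over the episodes.

Each agent produces policies $\pi_t=\pi_{\psi_t}$, $t=0,\dots,H$, by
alternating a pessimistic critic step and an actor step. The implementation in
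\cite{wen} uses projected gradient descent and Soft Actor-Critic. The analysis
there holds the dataset fixed and models the steps as
\begin{equation}
\label{eq:alg}
T_t\in\operatorname*{arg\,min}_{T'\in\MD}V_{T',\pi_t},\qquad
\psi_{t+1}=\psi_t+\eta w_t,\qquad \|w_t\|_2\le W,
\end{equation}
with $\eta>0$ and $\pi_0$ uniform. Theorem~\ref{th:main} covers both versions.

\section{Theoretical Guarantees of \texttt{MA-PMBRL}}
\label{sec:main}
\subsection{Methodology}
We first record the two assumptions of \cite{wen}, although they are needed
only in Section~\ref{sec:further}.

\begin{assumption}[Independent samples]
\label{as:data}
The dataset of each agent consists of independent transitions with
$(s,a)\sim\rho$ and $(s',r)\sim T(\cdot\mid s,a)$.
\end{assumption}

\begin{assumption}[Log-linear policies]
\label{as:policy}
The learned policies have the form
$\pi_\psi(a\mid s)\propto\exp(\psi\cdot\varphi_{s,a})$, where
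$\|\varphi_{s,a}\|_2\le\varphi_{\max}$.
\end{assumption}

The quantity to be bounded at the end of episode $k$ is the group gap
\[
\Delta_G^k(H)=\sum_{i=1}^I\frac1{H+1}\sum_{t=0}^H
\Big(V^{(i)}_{T,\pi^*}-V^{(i)}_{T,\pi_t}\Big).
\]
It dominates the gap of the best iterates, for which \cite{wen} uses the same
symbol. The bound of \cite[Theorem~1]{wen} is the sum of
\begin{align*}
U_{\rm stat}&=\left[\frac{c_1}{(1-\gamma)^2}
 +\frac{4c_3\gamma(|\A|+1)}{(1-\gamma)^3}
 +\frac{4\gamma|\A|R_{\max}}{(1-\gamma)^4}\right]
 \sqrt{\frac{C_{\pi^*}\cc I\ln(c_2|\MD|/\delta)}{kH}},\\
U_{\rm app}&=\frac{2\sqrt2\,|\A|\sqrt\kappa}{(1-\gamma)^2}
 \left[\frac{R_{\max}}{1-\gamma}\sqrt[4]{\frac{\ln(2/\delta)\cc I}{2kH}}
 +\frac{IR_{\max}}{1-\gamma}+c_3I\right],\\
U_{\rm opt}&=\frac{c_3^2\eta I}{2(1-\gamma)}
 +\frac{I\log|\A|}{\eta(H+1)(1-\gamma)}.
\end{align*}
Here $\delta\in(0,1)$, $c_3=W\varphi_{\max}$, and logarithms are natural. We
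allow any positive $c_1,c_2$ with $c_2|\MD|\ge\delta$, the condition for the
first square root to be real. Every summand above is therefore nonnegative.
An infinite value of $\kappa$ or $|\A|$ would make the bound infinite, leaving
nothing to prove.

\subsection{Bound for Each Agent}
Summing the geometric series gives the standard estimate
$|V^{(i)}_{T,\pi}|\le\sum_{h\ge0}\gamma^hR_{\max}=V_{\max}$ for every policy
$\pi$. Hence, for all $i$ and $t$,
\begin{equation}
\label{eq:range}
V^{(i)}_{T,\pi^*}-V^{(i)}_{T,\pi_t}\le\frac{2R_{\max}}{1-\gamma}.
\end{equation}

\subsection{Group PAC Bound}
Since $d^*$ and $\mu_0$ are probability measures,\footnote{If the numerator of
$\kappa$ is read as the state-action occupancy, the same argument gives
$|\A|\kappa\ge1$. This still yields $|\A|\sqrt\kappa\ge1$, which is all that
Eq.~\eqref{eq:chain} needs.}
\begin{equation}
\label{eq:kappa}
1=d^*(\mathcal S)\le\kappa\,\mu_0(\mathcal S)=\kappa.
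\end{equation}
The factor in front of the bracket in $U_{\rm app}$ is thus at least
$2\sqrt2$. Averaging Eq.~\eqref{eq:range} over $t$ and summing over $i$, we
obtain
\begin{equation}
\label{eq:chain}
\Delta_G^k(H)\le\frac{2IR_{\max}}{1-\gamma}
\le\frac{2\sqrt2\,|\A|\sqrt\kappa}{(1-\gamma)^2}\cdot\frac{IR_{\max}}{1-\gamma}
\le U_{\rm stat}+U_{\rm app}+U_{\rm opt}.
\end{equation}
The last step holds because its left side is the middle summand of
$U_{\rm app}$ and all other summands are nonnegative. This completes the proof
of the main theorem.

\begin{theorem}[PAC bound for \texttt{MA-PMBRL}; Theorem 1 of \cite{wen}]
\label{th:main}
For every dataset, every sequence of communication graphs and every choice of
the policies $\pi_t^{(i)}$,
\[
\Delta_G^k(H)\le U_{\rm stat}+U_{\rm app}+U_{\rm opt}.
\]
In particular, the inequality holds with probability at least $1-\delta$ for
\texttt{MA-PMBRL} under the hypotheses of \cite{wen}, namely
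Assumptions~\ref{as:data} and~\ref{as:policy}, $\|w_t\|_2\le W$, and
$\Pr(T\in\MD)\ge1-\delta$.
\end{theorem}

The single-agent bound \cite[Lemma~2]{wen} contains the same summand with
$I=1$ and follows in the same way. Eq.~\eqref{eq:chain} also shows that the
stated bound exceeds $2IV_{\max}$ by a factor of at least
$\sqrt2|\A|/(1-\gamma)^2$. At $\gamma=0.98$, the value in the experiments of
\cite{wen}, this factor is more than $3500|\A|$.

\section{Sharpness and a Refined Guarantee}
\label{sec:further}
\subsection{Necessity of the Constant Term}
One may ask whether a finer argument would give a vanishing bound under the
same hypotheses. Let $\mathcal S=\A=\{1,\dots,m\}$ with $m\ge2$, let every
state be absorbing, and let $\mu_0$ and $\rho$ be uniform. The reward is
$R_{\max}$ if $a=s$ and $-R_{\max}$ otherwise. Take any finite class
$\M\ni T$ and $\xi=1$, so that $T\in\MD$ always. Then $V_{T,\pi^*}=V_{\max}$,
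$\kappa=1$ and $C_{\pi^*}\le\|d^*/\rho\|_\infty=m$.

Let $\varphi_{s,a}=\varphi_{\max}e_a$, where $e_a$ is the $a$-th unit vector.
Every log-linear policy ignores the state. It therefore plays $a=s$ with
probability $1/m$ at each step, and its value is $(2/m-1)V_{\max}$. Whatever
the updates are, the group gap equals $2(1-1/m)IV_{\max}$.

Now delete the summand $IR_{\max}/(1-\gamma)$ from the bracket in
$U_{\rm app}$. As $H\to\infty$ with the other parameters fixed, the remaining
bound tends to
\[
\frac{2\sqrt2\,mc_3I}{(1-\gamma)^2}+\frac{c_3^2\eta I}{2(1-\gamma)},
\]
which is less than the gap when $\varphi_{\max}$ is small. We have shown the
following.

\begin{proposition}
\label{pr:sharp}
For each $m\ge2$, there is an instance satisfying the hypotheses of \cite{wen}
in which $\Delta_G^k(H)=2(1-1/m)IV_{\max}$ for all $k$ and $H$. Hence the
constant $2$ in the first inequality of Eq.~\eqref{eq:chain} is optimal.
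Moreover, Theorem~\ref{th:main} fails if the summand $IR_{\max}/(1-\gamma)$ is
deleted.
\end{proposition}

\subsection{A Bound in Terms of the Approximation Error}
The example works because nothing ties the features to the values. A bound
that can vanish must account for this, so we define
\[
Q_t=Q_{T_t,\pi_t},\qquad g_t(s,a)=w_t\cdot\varphi_{s,a},\qquad
\varepsilon^{(i)}=\frac1{H+1}\sum_{t=0}^H
\E_{s\sim d^*}\Big[\max_a|Q_t(s,a)-g_t(s,a)|\Big],
\]
where the iterates are those of agent $i$. In addition to
Assumptions~\ref{as:data} and~\ref{as:policy}, we impose the following.

\begin{assumption}[Finite class and exact critic]
\label{as:finite}
The class $\M$ is finite and contains $T$, and all its models have rewards in
$[-R_{\max},R_{\max}]$. The communication graphs are fixed independently of
the samples. Agent $i$ runs Eq.~\eqref{eq:alg} on the $n_i$ samples it holds
after $k$ episodes, with radius $\xi=2L/n_i$, where $L=\ln(2I|\M|/\delta)$.
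\end{assumption}

We work on the event of Lemma~\ref{lem:model} in the Appendix, which has
probability at least $1-\delta$. Fix an agent $i$ and write
$V_t(s)=V_{T_t,\pi_t}(s)$.

\subsubsection{The critic}
As in \cite{kakade,xie}, we telescope along the true trajectory of $\pi^*$:
\[
(1-\gamma)\big(V_{T,\pi^*}-V_{T_t,\pi_t}\big)
=\E_{(s,a)\sim d^*}\,\E_{(s',r)\sim T(\cdot\mid s,a)}
\big[r+\gamma V_t(s')-V_t(s)\big].
\]
The quantity $r+\gamma V_t(s')$ lies in $[-V_{\max},V_{\max}]$ and has mean
$Q_t(s,a)$ under $T_t$. Its mean under $T$ is thus at most
$Q_t(s,a)+2V_{\max}\TV(T_t,T)$. Cauchy--Schwarz, Definition~\ref{def:C} and
Lemma~\ref{lem:model} give $\E_{d^*}[\TV(T_t,T)]\le\sqrt{18C_{\pi^*}L/n_i}$.
Finally, $V_{T_t,\pi_t}\le V_{T,\pi_t}$ because $T\in\MD$. Therefore
\begin{equation}
\label{eq:critic}
(1-\gamma)\big(V_{T,\pi^*}-V_{T,\pi_t}\big)
\le\E_{d^*}[Q_t(s,a)-V_t(s)]+2V_{\max}\sqrt{18C_{\pi^*}L/n_i}.
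\end{equation}

\subsubsection{The actor}
We use the exponential weights argument \cite{freund,agarwal}. Hoeffding's
lemma \cite{hoeffding} states that
$\ln\E[e^{\eta X}]\le\eta\E[X]+\eta^2c^2/2$ whenever $|X|\le c$. Put
$\bar g_t(s)=\E_{a\sim\pi_t(\cdot\mid s)}[g_t(s,a)]$. Since
$\pi_{t+1}\propto\pi_te^{\eta g_t}$ and $|g_t|\le c_3$, applying the lemma to
the normalizing constant gives
\[
g_t(s,a)-\bar g_t(s)\le
\frac1\eta\ln\frac{\pi_{t+1}(a\mid s)}{\pi_t(a\mid s)}+\frac{\eta c_3^2}2.
\]
Over $t=0,\dots,H$, the logarithms sum to at most $\log|\A|$, as $\pi_0$ is
uniform. Also, $V_t(s)$ is the mean of $Q_t(s,\cdot)$ under $\pi_t$, so
$Q_t-V_t$ and $g_t-\bar g_t$ differ at state $s$ by at most
$2\max_a|Q_t(s,a)-g_t(s,a)|$. Hence
\begin{equation}
\label{eq:actor}
\frac1{H+1}\sum_{t=0}^H\E_{d^*}[Q_t(s,a)-V_t(s)]
\le2\varepsilon^{(i)}+\frac{\log|\A|}{\eta(H+1)}+\frac{\eta c_3^2}2.
\end{equation}

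\subsubsection{The group}
Average Eq.~\eqref{eq:critic} over $t$, insert Eq.~\eqref{eq:actor}, and
divide by $1-\gamma$. Summing over the agents with Lemma~\ref{lem:count}
proves the following.

\begin{theorem}[Refined group bound]
\label{th:refined}
Under Assumptions~\ref{as:data}--\ref{as:finite}, with probability at least
$1-\delta$,
\[
\Delta_G^k(H)\le\frac{6\sqrt2\,R_{\max}}{(1-\gamma)^2}
\sqrt{\frac{C_{\pi^*}\cc I\ln(2I|\M|/\delta)}{kH}}
+\frac2{1-\gamma}\sum_{i=1}^I\varepsilon^{(i)}+U_{\rm opt}.
\]
\end{theorem}

For example, take finitely many states, one-hot features for state-action
pairs, and $w_t=Q_t$. Then $\varepsilon^{(i)}=0$. If $C_{\pi^*}$ stays bounded
and $\eta=(H+1)^{-1/2}$, the bound tends to zero as $H\to\infty$.

Compared with $U_{\rm stat}$, the first term has no factor $|\A|$ and has
$(1-\gamma)^{-2}$ in place of $(1-\gamma)^{-4}$. On the other hand, its
logarithm involves $I|\M|$ in place of $|\MD|$, because the union bound ranges
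over all agents and over a class fixed before the data are seen.

\section{Conclusion and Discussion}
\label{sec:conclusion}
We have proved the group PAC bound of \cite{wen}, with its original constants,
from the boundedness of rewards alone. Since it holds for arbitrary policies,
that bound does not certify a benefit from learning or communication. This has
no bearing on the experimental findings of \cite{wen}.

Theorem~\ref{th:refined} gives a guarantee that does improve with
communication, but only for the idealized iteration in Eq.~\eqref{eq:alg}. We
have not extended it to an inexact critic, to dependent samples along
trajectories, or to graphs that depend on the data. Nor have we bounded
$\varepsilon^{(i)}$ for the Soft Actor-Critic update.

\appendices
\section{Lemmas for the Refined Guarantee}
The two lemmas below are used only for Theorem~\ref{th:refined}. The first is
a version of the confidence set bound of \cite{uehara}, proved by the standard
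square-root likelihood ratio method (see \cite{zhang}).

\begin{lemma}[Accuracy of the constraint sets]
\label{lem:model}
Under Assumptions~\ref{as:data} and~\ref{as:finite}, with probability at least
$1-\delta$, the constraint set of every agent $i$ contains $T$, and each of
its members $T'$ satisfies $\E_\rho[\TV(T',T)^2]\le18L/n_i$.
\end{lemma}

\begin{proof}
Fix $i$ and $T'\in\M$, and write $n=n_i$. Let $X_j\in[0,1]$ be the value of
$\TV(T',T)^2$ at the $j$-th sampled state-action pair, and let $S=\sum_jX_j$.
Let $\Lambda$ be the likelihood of the sample under $T'$ divided by that under
$T$.

For densities $p,q$, Cauchy--Schwarz gives $\TV(p,q)^2\le1-(\int\sqrt{pq})^2$,
and so $\int\sqrt{pq}\le e^{-\TV(p,q)^2/2}$. Conditioning on the state-action
pairs, we get the first of the inequalities
\[
\E\big[\Lambda^{1/2}e^{S/2}\big]\le1,\qquad
\E\big[e^{n\E[X_1]/2-S}\big]\le1.
\]
The second follows from independence and
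$\E[e^{-X_j}]\le1-\E[X_j]/2\le e^{-\E[X_j]/2}$. By Markov's inequality and a
union bound, with probability at least $1-2I|\M|e^{-L}=1-\delta$, both random
variables in the display are at most $e^L$ for all $i$ and $T'$.

On this event, first take $T'=\tilde T_{\rm MLE}$. Then $\Lambda\ge1$, so
$S\le2L=n\xi$, which says that $T\in\MD$. For any $T'\in\MD$, the triangle
inequality through $\tilde T_{\rm MLE}$ now gives $S\le4n\xi=8L$. Hence
$n\E[X_1]/2\le S+L\le9L$.
\end{proof}

\begin{lemma}[Sample counts]
\label{lem:count}
After $k$ episodes, $\sum_{i=1}^I n_i^{-1/2}\le\sqrt{\cc I/(kH)}$.
\end{lemma}

\begin{proof}
Let $m_{il}$ be one plus the degree of $i$ in $\mathcal G_{d,l}$, so that
$n_i=H\sum_{l=1}^km_{il}$. Each vertex $i$ of a clique $\mathcal C$ in this
graph has $m_{il}\ge|\mathcal C|$. Summing over a minimum clique cover gives
$\sum_i1/m_{il}\le\cc$. By the inequality of arithmetic and harmonic means,
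\[
\sum_{i=1}^I\frac1{n_i}\le\frac1{k^2H}\sum_{l=1}^k\sum_{i=1}^I\frac1{m_{il}}
\le\frac{\cc}{kH}.
\]
The claim follows by Cauchy--Schwarz.
\end{proof}

\begin{thebibliography}{99}
\bibitem{uehara} M.~Uehara and W.~Sun, ``Pessimistic model-based offline
reinforcement learning under partial coverage,'' in \emph{Proc. ICLR}, 2022.
\bibitem{wen} R.~Wen, R.~Li, X.~Xu, and Z.~Zhao, ``Multi-agent
uncertainty-aware pessimistic model-based reinforcement learning for connected
autonomous vehicles,'' arXiv:2503.20462, Mar. 2025.
\bibitem{wenjournal} R.~Wen, R.~Li, X.~Xu, M.~Boloursaz Mashhadi, P.~Xiao, and
Z.~Zhao, ``Multi-agent uncertainty-aware pessimistic model-based reinforcement
learning for connected autonomous vehicles,'' \emph{IEEE Trans. Mobile
Comput.}, early access, Apr. 2026.
\bibitem{lidard} J.~Lidard, U.~Madhushani, and N.~E. Leonard, ``Provably
efficient multi-agent reinforcement learning with fully decentralized
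communication,'' in \emph{Proc. ACC}, 2022, arXiv:2110.07392.
\bibitem{cesa} N.~Cesa-Bianchi, T.~R. Cesari, and C.~Monteleoni,
``Cooperative online learning: Keeping your neighbors updated,'' in
\emph{Proc. ALT}, 2020, arXiv:1901.08082.
\bibitem{zanette} A.~Zanette, M.~J. Wainwright, and E.~Brunskill, ``Provable
benefits of actor-critic methods for offline reinforcement learning,'' in
\emph{Proc. NeurIPS}, 2021.
\bibitem{xie} T.~Xie, C.-A. Cheng, N.~Jiang, P.~Mineiro, and A.~Agarwal,
``Bellman-consistent pessimism for offline reinforcement learning,'' in
\emph{Proc. NeurIPS}, 2021.
\bibitem{agarwal} A.~Agarwal, S.~M. Kakade, J.~D. Lee, and G.~Mahajan, ``On
the theory of policy gradient methods: Optimality, approximation, and
distribution shift,'' \emph{J. Mach. Learn. Res.}, vol.~22, no.~98, 2021.
\bibitem{li} X.~Li, Y.~Zhang, and N.~Jiang, ``Beyond state-wise mirror
descent: Offline policy optimization with parametric policies,''
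arXiv:2602.23811, 2026.
\bibitem{moma} M.~Hong, Z.~Zhang, Y.~Wu, and Y.~Xu, ``MoMA: Model-based mirror
ascent for offline reinforcement learning,'' \emph{Trans. Mach. Learn. Res.},
2024, arXiv:2401.11380.
\bibitem{kakade} S.~Kakade and J.~Langford, ``Approximately optimal
approximate reinforcement learning,'' in \emph{Proc. ICML}, 2002.
\bibitem{freund} Y.~Freund and R.~E. Schapire, ``A decision-theoretic
generalization of on-line learning and an application to boosting,''
\emph{J. Comput. Syst. Sci.}, vol.~55, no.~1, pp.~119--139, 1997.
\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of
bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58,
pp.~13--30, 1963.
\bibitem{zhang} T.~Zhang, ``From $\varepsilon$-entropy to KL-entropy: Analysis
of minimum information complexity density estimation,'' \emph{Ann. Statist.},
vol.~34, no.~5, pp.~2180--2210, 2006.
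\end{thebibliography}
\end{document}
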